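\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{{\cal A}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cS}{{\cal S}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\bf\Large Functional Linear Regression: Error Contamination without Whiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a curve time series is observed with error, the slope of a functional linear regression can be estimated from autocovariances, provided that the error is white noise. We ask how much of this assumption is needed. We allow both the functional measurement error and the regression error to have unknown serial dependence, and determine the exact set of slopes compatible with the second moments of the data. For generic signal dynamics this set is a line segment. The whole shape of the slope is then identified, and whiteness serves only to fix one scalar. We propose a closed-form estimator of the shape, based on a time symmetry of the cross-covariances between predictor and response. It is root-$n$ consistent for finite dimensional signals. For infinite dimensional signals we obtain minimax rates, which are polynomial for a functional response and, under geometrically decaying dependence, logarithmic for a scalar one. Our lower bounds hold at every Gaussian signal with such dependence. They show that, over smoothness classes of any finite order, the squared error converges more slowly than $n^{-1/2}$.
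\end{abstract}

\noindent{\small{\it Some key words}: Coloured noise; Cross-covariance; Errors-in-predictors; Minimax rate; Partial identification; Time irreversibility.}

\section{Introduction}

Functional linear regression relates a scalar or functional response to a random curve. Its theory is well developed when the curves are observed exactly; see Hall and Horowitz (2007). If they are contaminated by an error that is itself a random function, further information is required. This may be an external instrument (Johannes, 2016), or a contrast between an analytic signal covariance and a banded error covariance (Chakraborty and Panaretos, 2017).

Chen, Guo and Qiao (2022), building on Bathia et al.\ (2010), found such information in serial dependence. White noise leaves the autocovariances at nonzero lags unchanged, and their {\it autocovariance-based generalized method-of-moments} (AGMM) recovers the slope from those lags. The same device is used by Chang et al.\ (2020), Seong and Seo (2025) and Seo (2026). Nam and Seo (2025) allow the error to be correlated up to a given finite lag. All these uses of lagged curves require the error autocovariance to vanish at the lags employed. A persistent error, such as a slowly varying miscalibration of a sensor, violates this at every lag.

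In this paper, we ask what remains of the slope in the model of Chen et al.\ (2022) when neither of its two errors is white. The autocovariances of predictor and response are then all contaminated, but their cross-covariances are not. Applying the true slope to the cross-covariances produces the autocovariances of the noiseless response. These are unknown, but they must be symmetric under time reversal. We show that this symmetry typically determines the slope up to a constant factor.

The closest earlier work concerns finite dimensional linear systems. Anderson and Deistler (1984), Anderson (1985) and Green and Anderson (1986) used the noise-free cross-spectrum to describe the systems compatible with errors of unknown spectra. They obtained solution sets with finitely many parameters, sometimes only one; see also Ag\"uero and Goodwin (2008). The idea of working from the cross-spectrum alone, and identification up to scale in finite dimensions, belong to that literature. Bounds on the remaining scale go back to Frisch (1934), and irreducibility appears as an identifiability criterion in source separation (Lahat and Jutten, 2019). We know of no corresponding identification result, estimator or optimal rate for a functional predictor. The infinite dimensional problem behaves differently: the natural irreducibility criterion is no longer sufficient, and the attainable rate depends drastically on the dimension of the response.

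We make four contributions. First, we characterize the compatible slopes exactly. Second, we give criteria for them to form a line segment, and prove that this is the generic case for every nonzero slope, even with a scalar response. Third, we construct an estimator that uses no assumption on the form of the error autocovariances, and derive its rates. Fourth, we prove matching lower bounds, which quantify the loss in accuracy when whiteness is given up.

Section~\ref{sec.method} presents the model and the estimator. Section~\ref{sec.thm} states the results, and Section~\ref{sec.ex} verifies their conditions in two examples. The theorems are proved in the Appendix.

\section{Methodology}
\label{sec.method}

\subsection{Model setup}

Let $\cH={\cal L}_2({\cal U})$ for a compact interval ${\cal U}$. The response lies in a real separable Hilbert space $\cG$, the main cases being $\cG=\mathbb R$ and $\cG=\cH$. We write $(x\otimes y)z=\la y,z\ra x$, and use $\|\cdot\|_\cS$ and $\|\cdot\|_\op$ for the Hilbert--Schmidt and operator norms. The symbol $\lesssim$ means inequality up to a constant factor. We observe
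\begin{equation}
\label{model}
W_t=X_t+e_t,\qquad Y_t=\gamma_0X_t+\varepsilon_t,\qquad t=1,\dots,n,
\end{equation}
where $\gamma_0$ belongs to the space $\cS$ of Hilbert--Schmidt operators from $\cH$ to $\cG$. For a scalar response, $\gamma_0=\la\beta_0,\cdot\ra$. The sequences $\{X_t\}$, $\{e_t\}$ and $\{\varepsilon_t\}$ are centred, square integrable, weakly stationary, and uncorrelated with one another at all lags. {\it Neither error is assumed to be white.}

Let $C_k=E(X_t\otimes X_{t+k})$. Denote the positive eigenvalues of $C_0$ by $\lambda_1\ge\lambda_2\ge\cdots$ and the corresponding eigenfunctions by $\phi_j$. Their closed span is the signal space $\cH_0$, of dimension $d\le\infty$. We adopt the usual convention that $\gamma_0$ vanishes on $\cH_0^\perp$, and assume $\gamma_0\neq0$. There are unique contractions $R_k$ on $\cH_0$, the autocorrelation operators, with $C_k=C_0^{1/2}R_kC_0^{1/2}$ (Baker, 1973). They satisfy $R_0=I$ and $R_{-k}=R_k^*$.

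\subsection{Main idea}

The cross-covariances $B_k=E(W_t\otimes Y_{t+k})=C_k\gamma_0^*$ involve neither error. For $\Delta\in\cS$, define
$$
g_k(\Delta)=\Delta B_k-(\Delta B_{-k})^*,
$$
so that $g_{-k}(\Delta)=-g_k(\Delta)^*$. Throughout, $A=\gamma_0C_0^{1/2}$ and $D=\Delta C_0^{1/2}$ are regarded as operators on $\cH_0$. Then
\begin{equation}
\label{gk}
g_k(\Delta)=DR_kA^*-AR_kD^*,
\end{equation}
and in particular $g_k(\gamma_0)=0$ for every $k$. These moment conditions are linear and homogeneous in the slope, so a normalization is needed. Fix a unit vector $y_0\in\cG$ with $B_0y_0\ne0$, taking $y_0=1$ for a scalar response. Put
$$
v=E\la\gamma_0X_t,y_0\ra^2=\la\gamma_0B_0y_0,y_0\ra>0,\qquad \bar\gamma=\gamma_0/v .
$$
Thus $v$ is an explained variance, and we call $\bar\gamma$ the {\it shape} of the slope. For $L\le\infty$, define
$$
\cA_L\Delta=\big(\la\Delta B_0y_0,y_0\ra,\ g_0(\Delta),\ \dots,\ g_L(\Delta)\big),
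$$
with squared norm equal to the sum of the squared Hilbert--Schmidt norms of its entries. The shape solves $\cA_L\bar\gamma=\iota$, where $\iota=(1,0,\dots,0)$.

\subsection{Estimation procedure}

Let $\widehat B_k$ be the average of the $n-|k|$ available products $W_t\otimes Y_{t+k}$. For finite $L$, let $\widehat\cA_L$ be $\cA_L$ with $\widehat B_k$ in place of $B_k$. Given a ridge parameter $\rho_n>0$, we estimate $\bar\gamma$ by
\begin{equation}
\label{est}
\widehat\gamma=\arg\min_{\Delta\in\cS}\big\{\|\widehat\cA_L\Delta-\iota\|^2+\rho_n\|\Delta\|_\cS^2\big\}
=(\widehat\cA_L^*\widehat\cA_L+\rho_nI)^{-1}\widehat\cA_L^*\iota .
\end{equation}
For a scalar response the $\widehat B_k$ are curves. Put $\widehat q_0=\widehat B_0$ and $\widehat q_k=\widehat B_k-\widehat B_{-k}$ for $k\ge1$. Then (\ref{est}) is the curve $(\sum_{k=0}^L\widehat q_k\otimes\widehat q_k+\rho_nI)^{-1}\widehat q_0$.

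\subsection{Recovery of the scale}
\label{sec.scale}

Suppose that one observed scalar $Z_t$ is uncorrelated with $\la Y_t-\gamma_0W_t,y_0\ra$ and correlated with $\la Y_t,y_0\ra$. Then
$$
v=E\{\la Y_t,y_0\ra Z_t\}\big/\la\bar\gamma E(W_tZ_t),y_0\ra .
$$
Inserting $\widehat\gamma$ and root-$n$ consistent sample means gives an estimator $\widehat v\widehat\gamma$ of $\gamma_0$, which inherits the rates of Theorem~\ref{thm.rate} below. The choice $Z_t=\la W_{t+k},x\ra$, for one lag $k$ and one curve $x$, uses just one of the infinitely many AGMM moment conditions. If $\varepsilon_t$ is white, as in Chen et al.\ (2022), we may instead take $Z_t=\la Y_{t+k},y_0\ra$ at any lag $k\ne0$ where this series is autocorrelated, and leave $e_t$ unrestricted. Such use of lagged variables is classical (Grether and Maddala, 1973).

\section{Theoretical properties}
\label{sec.thm}

\subsection{Identification}

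Call $\gamma\in\cS$ {\it compatible} if some model of the form (\ref{model}) with slope $\gamma$ reproduces all second moments of $\{(W_t,Y_t)\}$. Let $C_k^W$ and $C_k^Y$ be the autocovariances of $W_t$ and $Y_t$.

\begin{condition}
\label{c.id}
If $\Delta\in\cS$ and $g_k(\Delta)=0$ for all $0\le k\le L$, then $\Delta$ agrees on $\cH_0$ with a multiple of $\gamma_0$. Equivalently, $\cA_L\Delta=0$ only if $\Delta$ vanishes on $\cH_0$.
\end{condition}

\begin{theorem}
\label{thm.set}
A slope $\gamma$ is compatible if and only if $g_k(\gamma)=0$ for all $k$ and the two sequences
\begin{equation}
\label{psd}
\begin{pmatrix}C_k^W&B_k\\B_{-k}^*&\gamma B_k\end{pmatrix}
\quad\text{and}\quad C_k^Y-\gamma B_k,\qquad k\in\mathbb Z,
\end{equation}
are nonnegative definite. The model reproducing the moments can be chosen Gaussian. If Condition~\ref{c.id} holds for some $L\le\infty$, the compatible slopes, restricted to $\cH_0$, are exactly $c\gamma_0$ for $c_-\le c\le c_+$, where $0<c_-\le1\le c_+<\infty$.
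\end{theorem}

For Gaussian data, therefore, no method can narrow this set. We next examine when Condition~\ref{c.id} holds. A family of operators on $\cH_0$ is {\it irreducible} if its only common closed invariant subspaces are $\{0\}$ and $\cH_0$. Let $\cR$ be the set of compact operators on $\cH_0$ with $\|R\|_\op<1$, equipped with the operator norm. For any $C_0$, each $R$ with $\|R\|_\op<1$ defines a signal whose standardized scores follow a first-order autoregression with coefficient $R^*$. For this signal $R_k=R^k$, $k\ge0$.

\begin{theorem}
\label{thm.id}
(i) Condition~\ref{c.id} holds if $B_0y_0$ and $(B_k-B_{-k})y_0$, $1\le k\le L$, have closed span $\cH_0$. For a scalar response this is also necessary.\\
(ii) Suppose that $A$ is injective and that $B_k=B_0\Phi_k$ for bounded operators $\Phi_k$, $|k|\le L$. Then Condition~\ref{c.id} holds if $\{R_k:|k|\le L\}$ is irreducible.\\
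(iii) Fix any $C_0$ and any $\gamma_0\neq0$, and let $R_k=R^k$ for $k\ge0$. Then Condition~\ref{c.id} holds with $L=\infty$ for all $R$ in a dense $G_\delta$ subset of $\cR$. If $d<\infty$, it holds with $L=d-1$ for Lebesgue almost every $R\in\cR$.
\end{theorem}

{\bf Remarks.} (a) With a scalar response and $d\ge2$, all the moment information comes from the difference between leads and lags, so the signal must be time-irreversible. With a functional response, part~(ii) can apply with a single lag.

(b) Condition~\ref{c.id} is a real restriction. If the signal splits linearly into parts that are uncorrelated at all lags, the slope can be rescaled on each part separately without violating $g_k=0$. Independent autoregressive scores are such a case. Example~1 shows that arbitrarily weak coupling between the scores can restore identification.

(c) Genericity also has a probabilistic form when $d=\infty$. Let $R_k=3^{-k}\Xi_k$ for $k\ge1$, with $\Xi_k$ i.i.d.\ from a law of full support in $\cR$, and let $x=A^*y_0$. Almost surely $\{\Xi_k\}$ is dense in $\cR$. The vectors $(R_k-R_k^*)x$ then have closed span $x^\perp$, and part~(i) applies.

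(d) The equation $B_k=B_0\Phi_k$ says that the best linear predictor of $\gamma_0X_{t+k}$ from $X_t$ is $\Phi_k^*\gamma_0X_t$. It is automatic for injective $A$ when $d<\infty$, but it cannot be dropped when $d=\infty$. To see this, let $\cG=\cH_0=\cH$, $\lambda_j=j^{-2}$, $V\phi_j=\phi_{j+1}$ and $R_k=2^{-k}V^{*k}$ for $k\ge0$. This family, with its adjoints, is irreducible. Define $\gamma_0,\Delta\in\cS$ by $A^*=(I+V)^2C_0^2$ and $D^*=VC_0^2$. Then $A$ is injective, and both terms of (\ref{gk}) equal $2^{-k}C_0^2V^{*k}(V^*+2I+V)C_0^2$. Hence Condition~\ref{c.id} fails even for $L=\infty$.

\subsection{Convergence rates}

We use the following regularity conditions, in which $c$ and $C$ are positive constants. Conditions~\ref{c.smooth}--\ref{c.gap} concern the case $d=\infty$.

\begin{condition}
\label{c.mom}
$E\|\widehat B_k-B_k\|_\cS^2\le C(1+|k|)/n$ for $|k|\le n/2$.
\end{condition}

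\begin{condition}
\label{c.smooth}
For some orthonormal basis $\{\psi_j\}$ of $\cH_0$ and some $\tau>1/2$, $\|\bar\gamma\psi_j\|\le Cj^{-\tau}$ for all $j$.
\end{condition}

\begin{condition}
\label{c.link}
$\|\cA_L\Delta\|^2\ge\sum_j\theta_j\|\Delta\psi_j\|^2$ for all $\Delta\in\cS$, where either\\
(i) $L$ is finite and $\theta_j=cj^{-2(a+\tau)}$ for some $a>1$; or\\
(ii) $L=\infty$, $\theta_j=ce^{-\kappa j}$ for some $\kappa>0$, and $\|B_k\|_\cS\le C\omega^{|k|}$ for some $\omega\in(0,1)$.
\end{condition}

Condition~\ref{c.mom} holds if $\{(W_t,Y_t)\}$ is strictly stationary with finite fourth moments and summable $\psi$-mixing coefficients. The basis in Condition~\ref{c.smooth} need not be known. Condition~\ref{c.link} quantifies Condition~\ref{c.id}. For a scalar response, with $\psi_j$ the eigenfunctions of $\cA_L^*\cA_L$, it is a lower bound on the eigenvalues. Given Condition~\ref{c.smooth}, the requirement $a>1$ loses nothing, because (i) is impossible with $a\le1$; see Appendix~\ref{pf.lower}.

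The next condition is an alternative to Condition~\ref{c.link}, stated through the lag-one dynamics. Let $J=R_1-R_1^*$.

\begin{condition}
\label{c.gap}
$\cH_0$ has an orthonormal basis of eigenfunctions $u_j$ of $R_1+R_1^*$, with eigenvalues $\mu_j$. Let $Q_j$ project onto the closed span of $\{u_i:i>j\}$. For some $p\ge1$,\\
(i) $\lambda_j\gtrsim j^{-p}$, and $u_j=A^*y_j$ with $\|y_j\|\lesssim j^p$;\\
(ii) $\min_{i<j}|\mu_i-\mu_j|\gtrsim j^{-p}$ and $\max_{i<j}|\la Ju_j,u_i\ra|\gtrsim j^{-p}$ for $j\ge2$;\\
(iii) $\|Q_jJ\|_\op+\|Q_jC_0^{1/2}\|_\op\lesssim j^{-1/p}$.
\end{condition}

In words, the components of the signal are visible in the response, they have distinct autocorrelations, and each leads or lags some earlier one. The operators $C_0$, $R_1$ and $\gamma_0$ need not share eigenfunctions. A simple instance has $C_0$, $\gamma_0$ and $R_1+R_1^*$ diagonal with power-law entries, and $J$ tridiagonal with off-diagonal entries of order $1/j$.

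\begin{theorem}
\label{thm.rate}
Suppose that Condition~\ref{c.mom} holds.\\
(i) Let $d<\infty$, let Condition~\ref{c.id} hold for a fixed finite $L$, and take $\rho_n=n^{-1/2}$. Then
$$\|\widehat\gamma-\bar\gamma\|_\cS=O_P(n^{-1/2}).$$
(ii) Under Conditions~\ref{c.smooth} and \ref{c.link}(i), with $\rho_n\asymp n^{-(2a+2\tau)/(2a+4\tau-1)}$,
$$\|\widehat\gamma-\bar\gamma\|_\cS^2=O_P\big(n^{-\frac{2\tau-1}{2a+4\tau-1}}\big).$$
(iii) Under Conditions~\ref{c.smooth} and \ref{c.link}(ii), with $\lceil\log^2n\rceil$ lags in (\ref{est}) and $\rho_n=n^{-1/2}$,
$$\|\widehat\gamma-\bar\gamma\|_\cS^2=O_P\big\{(\log n)^{-(2\tau-1)}\big\}.$$
(iv) Under Condition~\ref{c.smooth} with $\psi_j=\phi_j$ and Condition~\ref{c.gap}, with $L=1$ and $\rho_n=n^{-1/2}$, we have $\|\widehat\gamma-\bar\gamma\|_\cS=O_P(n^{-s})$ for some $s>0$ depending only on $p$ and $\tau$.\\
The bounds in (ii) and (iii) are uniform over all models satisfying the conditions with given constants.
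\end{theorem}

Part~(i) requires no estimate of $d$. We do not claim that the exponent in (iv) is sharp. The sharpness of (ii) and (iii) will follow from the next theorem, in which the signal dynamics are fixed in advance and are otherwise almost arbitrary.

\begin{theorem}
\label{thm.lower}
Let $\{X_t\}$ be Gaussian with $d=\infty$, $\|R_k\|_\op\lesssim\omega^{|k|}$ for some $\omega\in(0,1)$, and $\lambda_j\lesssim j^{-a}$ for some $a\ge1$. Let $\gamma_0$ satisfy Condition~\ref{c.smooth}. Put $r_n=(\log n)^{-(2\tau-1)}$ if $\gamma_0$ has finite rank, and $r_n=n^{-(2\tau-1)/(2a+4\tau-1)}$ otherwise. For all large $n$ there are two Gaussian models $P_0$ and $P_1$ of the form (\ref{model}) with the following properties, where no constant depends on $n$.\\
(i) $P_0$ has signal $X_t$ and slope $\gamma_0$. $P_1$ has signal $T^{-1}X_t$ and slope $\gamma_1=\gamma_0T$, where $\|T-I\|_\op\to0$. The two models have the same $v$, and i.i.d.\ regression errors with the same law.\\
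(ii) Both satisfy Conditions~\ref{c.mom} and \ref{c.smooth} and have bounded $E\|W_t\|^2+E\|Y_t\|^2$. If $P_0$ satisfies Condition~\ref{c.link} with weights $\theta_j$, then $P_1$ does so with weights $\theta_j/4$.\\
(iii) For some $c_1>0$, every estimator $\widetilde\gamma$ satisfies
$$\max_{i=0,1}P_i\big(\|\widetilde\gamma-\gamma_i\|_\cS^2\ge c_1r_n\big)\ge1/7 .$$
\end{theorem}

Since $v$ is common to the two models, the same bound holds for the shape. Applying it to the two examples of Section~\ref{sec.ex} gives the following.

\begin{corollary}
\label{cor}
Let $\tau>1/2$, and take $C$ sufficiently large and $c$ sufficiently small in Conditions~\ref{c.mom}--\ref{c.link}. For a functional response, any $a>1$ and any finite $L\ge2$, the rate in Theorem~\ref{thm.rate}(ii) is minimax over the models satisfying its conditions. For a scalar response, any $\kappa>0$ and any $\omega\in(e^{-\kappa/2},1)$, the same is true of the rate in Theorem~\ref{thm.rate}(iii).
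\end{corollary}

{\bf Remarks.} (a) Under white contamination, Chen et al.\ (2022) obtain the squared error rate $n^{-(2\tau-1)/(2\alpha+2\tau)}$, where $\alpha$ describes the eigenvalues of their operator $K$. That exponent tends to one as $\tau\to\infty$. The exponent $(2\tau-1)/(2a+4\tau-1)$ is always below $1/2$, and Theorem~\ref{thm.lower} always applies with $a=1$ because $C_0$ is trace class. The reason is that the response now acts as its own instrument, and a smoother slope makes it a weaker one.

(b) Their rates are the same for scalar and functional responses. Without whiteness the two cases separate. Each lag supplies only finitely many equations for a scalar response, and only $O(\log n)$ lags are informative.

(c) Theorem~\ref{thm.lower} holds when $v$ is known and $\varepsilon_t$ is white, whereas (\ref{est}) uses neither fact. In the classes of Corollary~\ref{cor}, serial dependence in the regression error thus has no further effect on the rate.

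\section{Examples}
\label{sec.ex}

\textbf{Example~1}: Let $\cG=\mathbb R$, $V\phi_j=\phi_{j+1}$ and $R_k=R^k$ for $k\ge0$, where
$$R=\omega_0I+\omega_1V^*,\qquad \omega_1\ne0,\quad|\omega_0|+|\omega_1|<1 .$$
The excluded case $\omega_1=0$ gives the dynamics of Example~5 of Chen et al.\ (2022). Here each score also depends, however weakly, on the previous value of its neighbour.

Write $\beta_0=\sum_jb_j\phi_j$ and identify $\phi_j$ with $z^{j-1}$ in the Hardy space $H^2$. Then $A^*y_0$ becomes $x(z)=\sum_j\lambda_j^{1/2}b_jz^{j-1}$, which converges absolutely for $|z|\le1$. Suppose that $x$ has no zero there. This holds for their coefficients $b_j=2(-1)^{j-1}j^{-2}$, since $\sum_{j\ge2}j^{-2}<1$. The span of the vectors $(R^k-R^{*k})x$ contains $\{P(R)-P(R^*)\}x$ for every real polynomial $P$, and hence every $(V^k-V^{*k})x$. If $f\in H^2$ has real coefficients and is orthogonal to these vectors, the Fourier coefficients of $f\bar x$ at $k$ and $-k$ agree. So $f\bar x$ is real on the circle. Then $f/x\in H^2$ is real on the circle, and therefore constant. By Theorem~\ref{thm.id}(i), Condition~\ref{c.id} holds with $L=\infty$.

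In the special case $\omega_0=0$, $\omega_1=\omega$, $\beta_0=\phi_1$ and $\lambda_j=j^{-2}$, we have $B_0=\phi_1$ and $B_k-B_{-k}=-\omega^k\phi_{k+1}/(k+1)$ for $k\ge1$. Thus $\|\cA_\infty\Delta\|^2=\sum_jj^{-2}\omega^{2j-2}|\Delta\phi_j|^2$, and Conditions~\ref{c.smooth} and \ref{c.link}(ii) hold whenever $\omega>e^{-\kappa/2}$.

\medskip
\noindent\textbf{Example~2}: Let $\cG=\cH_0=\cH$ and $y_0=\phi_1$. Define $V_1\phi_j=\phi_{2j}$, $V_2\phi_j=\phi_{2j+1}$ and $\Lambda\phi_j=2^{-\lfloor\log_2j\rfloor}\phi_j$. For $a>1$, $\tau>1/2$ and $0<\omega\le1/4$, set
$$C_0=\Lambda^a,\qquad\gamma_0=\Lambda^\tau,\qquad R_k=\omega V_k^*\ \ (k=1,2),\qquad R_k=0\ \ (k>2).$$
This is a valid autocorrelation sequence because $\sum_{k\ne0}\|R_k\|_\op\le1$. In a wavelet basis, it describes fluctuations that pass from coarse to fine scales over time. We have $v=1$ and $\lambda_j\asymp j^{-a}$, and Condition~\ref{c.smooth} holds with $\psi_j=\phi_j$.

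To check Condition~\ref{c.link}(i), let $r=\|\cA_2\Delta\|$, $M=DA=\Delta\Lambda^{a+\tau}$ and $\chi=2^{-\tau-a/2}$. Since $V_k^*A=\chi AV_k^*$, equation (\ref{gk}) gives $g_0(\Delta)=M-M^*$ and $g_k(\Delta)=\omega(\chi MV_k^*-\chi^{-1}V_k^*M^*)$ for $k=1,2$. Hence
$$V_k^*M=\chi^2MV_k^*+E_k,\qquad\|E_k\|_\cS\lesssim r .$$
Now $I=\phi_1\otimes\phi_1+\sum_kV_kV_k^*$, $V_k^*\phi_1=0$ and $|\la M\phi_1,\phi_1\ra|\le r$. It follows that $\|M\phi_1\|\lesssim r$, and so $\|M^*\phi_1\|\lesssim r$. Moreover,
$$M=\phi_1\otimes M^*\phi_1+\sum_{k=1}^2V_kE_k+\chi^2\sum_{k=1}^2V_kMV_k^* .$$
As $2\chi^2<1$, we obtain $\|M\|_\cS\lesssim r$. This is Condition~\ref{c.link}(i) for every finite $L\ge2$.

\appendix
\section{Appendix}

Appendices~\ref{pf.set}--\ref{pf.lower} prove the four theorems. The deterministic lemma used for Theorem~\ref{thm.rate} is in Appendix~\ref{pf.lemma}.

\subsection{Proof of Theorem~\ref{thm.set}}
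\label{pf.set}

Suppose that $\gamma$ is compatible, with signal $X_t'$ and regression error $\varepsilon_t'$. Then $\gamma B_k$ is the autocovariance sequence of $\gamma X_t'$, so $g_k(\gamma)=0$. The sequences in (\ref{psd}) are the autocovariances of $(W_t,\gamma X_t')$ and of $\varepsilon_t'$, so they are nonnegative definite.

Conversely, suppose that the stated conditions hold. In each sequence of (\ref{psd}) the terms at $k$ and $-k$ are adjoint, and the term at zero is trace class. Hence there are independent stationary Gaussian sequences $\{(W_t',Z_t')\}$ and $\{\varepsilon_t'\}$ with these autocovariances. Define
$$X_t'=E(W_t'\mid Z_s',\,s\in\mathbb Z),\qquad e_t'=W_t'-X_t',\qquad Y_t'=Z_t'+\varepsilon_t' .$$
The sequences $\{X_t'\}$, $\{e_t'\}$ and $\{\varepsilon_t'\}$ are stationary and mutually independent. For every $k$,
$$E\{(\gamma W_t'-Z_t')\otimes Z_{t+k}'\}=\gamma B_k-\gamma B_k=0 .$$
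Thus $\gamma W_t'-Z_t'$ is independent of $\{Z_s'\}$, and taking conditional expectations gives $\gamma X_t'=Z_t'$. So $(W_t',Y_t')$ follows (\ref{model}) with slope $\gamma$ and has the required moments.

Under Condition~\ref{c.id}, a compatible slope equals $c\gamma_0$ on $\cH_0$, and (\ref{psd}) depends affinely on $c$. The admissible values of $c$ therefore form a closed interval containing $1$. At lag zero, (\ref{psd}) gives $cv\le E\la Y_t,y_0\ra^2$ and, by the Cauchy--Schwarz inequality, $\|B_0y_0\|^2\le cvE\|W_t\|^2$. Hence $c_->0$ and $c_+<\infty$.

\subsection{Proof of Theorem~\ref{thm.id}}

\subsubsection{Proof of Theorem~\ref{thm.id}(i)}

We have
$$\la\Delta B_0y_0,y_0\ra=\la\Delta^*y_0,B_0y_0\ra,\qquad\la g_k(\Delta)y_0,y_0\ra=\la\Delta^*y_0,(B_k-B_{-k})y_0\ra .$$
If $\cA_L\Delta=0$, the span assumption gives $\Delta^*y_0\perp\cH_0$. Then $\Delta B_ky_0=B_{-k}^*\Delta^*y_0=0$ for $|k|\le L$, and the span assumption shows that $\Delta$ vanishes on $\cH_0$. For a scalar response, the displayed inner products are all the entries of $\cA_L\Delta$, which proves necessity.

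\subsubsection{Proof of Theorem~\ref{thm.id}(ii)}

Suppose that $g_k(\Delta)=0$ for $|k|\le L$. Since $C_0^{1/2}$ is injective on $\cH_0$, we have $R_kA^*=A^*\Phi_k$. By (\ref{gk}),
$$AR_kD^*=DR_kA^*=DA^*\Phi_k=AD^*\Phi_k,$$
so $R_kD^*=D^*\Phi_k$. Let $\Gamma$ be the closure of $\{(A^*y,D^*y):y\in\cG\}$ in $\cH_0\oplus\cH_0$. It is invariant under the operators $R_k\oplus R_k$, a family closed under adjoints. Hence the four blocks $P_{ij}$ of the orthogonal projection onto $\Gamma$ commute with every $R_k$. Also, $DA^*=AD^*$ implies that
\begin{equation}
\label{sym}
\la z,x'\ra=\la x,z'\ra\quad\text{for all }(x,z),(x',z')\in\Gamma .
\end{equation}

A bounded self-adjoint operator commuting with an irreducible family is a multiple of $I$, because its spectral subspaces are invariant. Thus $P_{11}=bI$, and $b\ne0$ because $A\ne0$. Applying (\ref{sym}) to the elements $(bx,P_{21}x)$ of $\Gamma$ shows that $P_{21}$ is self-adjoint. So $P_{21}=bcI$ for some real $c$, and $(x,cx)\in\Gamma$ for all $x$. Applying (\ref{sym}) to $(A^*y,D^*y)$ and $(x,cx)$ gives $D=cA$. That is, $\Delta=c\gamma_0$ on $\cH_0$.

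\subsubsection{Proof of Theorem~\ref{thm.id}(iii)}

The vector $x=A^*y_0$ is nonzero and does not depend on $R$. Let ${\cal E}(R)$ be the span of $x$ and $(R^k-R^{*k})x$, $k\ge1$. The images of these vectors under $C_0^{1/2}$ are the vectors in part~(i), so it suffices to show that ${\cal E}(R)$ is dense in $\cH_0$.

If $d<\infty$, consider
$$\det\big[x,\ (R-R^*)x,\ \dots,\ (R^{d-1}-R^{*(d-1)})x\big],$$
a polynomial in the entries of $R$. It is nonzero at the nilpotent forward shift of an orthonormal basis that starts with $x/\|x\|$. Hence it is nonzero almost everywhere, which proves the finite dimensional assertion.

In general, for $z\in\cH_0$ and $m\ge1$, the set $O_{z,m}=\{R\in\cR:\mathrm{dist}(z,{\cal E}(R))<1/m\}$ is open. Any $R\in\cR$ is a norm limit of its compressions to finite dimensional subspaces $F$ containing $x$ and $z$. By the preceding paragraph, an arbitrarily small perturbation $R'$ of such a compression, acting within $F$, has ${\cal E}(R')=F$. So $O_{z,m}$ is dense. Baire's theorem, applied over all $m$ and a countable dense set of $z$, completes the proof.

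\subsection{Proof of Theorem~\ref{thm.rate}}

Let $L$ be the number of lags in (\ref{est}) and $\delta=\|\widehat\cA_L-\cA_L\|_\op$. By the definition of $\cA_L$ and Condition~\ref{c.mom},
\begin{equation}
\label{delta}
\delta^2\le5\sum_{|k|\le L}\|\widehat B_k-B_k\|_\cS^2,\qquad E\delta^2\lesssim(L+1)^2/n .
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm.rate}(i)}

Let $\cS_0$ consist of the operators in $\cS$ that vanish on $\cH_0^\perp$. Then $\cA_L$ vanishes on $\cS_0^\perp$ and is injective on $\cS_0$. We first show that it is bounded below on $\cS_0$.

The ranges of $B_k$, $|k|\le L$, span $\cH_0$, since otherwise $\cA_L$ would annihilate a rank-one element of $\cS_0$. Let $\Pi$ project onto the finite dimensional range of $\gamma_0$. As $B_{-k}^*=\gamma_0C_k$, we have $(I-\Pi)g_k(\Delta)=(I-\Pi)\Delta B_k$. Therefore $\|(I-\Pi)\Delta\|_\cS\lesssim\|\cA_L\Delta\|$ for $\Delta\in\cS_0$. The operators $\Pi\Delta$ form a finite dimensional subspace of $\cS_0$, so $\|\Pi\Delta\|_\cS\lesssim\|\cA_L(\Pi\Delta)\|\lesssim\|\cA_L\Delta\|$ as well.

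It follows that $\cK=\cA_L^*\cA_L$ has a bounded inverse on $\cS_0$. Put $\widehat\cK=\widehat\cA_L^*\widehat\cA_L$ and $G=(\widehat\cK+\rho_nI)^{-1}$. Then $\|G\cK\|_\op\le1+\|\widehat\cK-\cK\|_\op/\rho_n=O_P(1)$, so the restriction of $G$ to $\cS_0$ has norm $O_P(1)$. With $z=\iota-\widehat\cA_L\bar\gamma$, we have $\|z\|\le\delta\|\bar\gamma\|_\cS$ and
$$\widehat\gamma-\bar\gamma=G(\cA_L^*z-\rho_n\bar\gamma)+G(\widehat\cA_L-\cA_L)^*z .$$
Since $\cA_L^*z-\rho_n\bar\gamma\in\cS_0$, the right side is $O_P(\delta+\rho_n+\delta^2/\rho_n)=O_P(n^{-1/2})$.

\subsubsection{Proof of Theorem~\ref{thm.rate}(ii) and (iii)}

Split $\la\bar\gamma,\Delta\ra_\cS=\sum_j\la\bar\gamma\psi_j,\Delta\psi_j\ra$ at $j=m$. Conditions~\ref{c.smooth} and \ref{c.link} give
\begin{equation}
\label{split}
|\la\bar\gamma,\Delta\ra_\cS|\lesssim\nu_m\|\cA_L\Delta\|+m^{1/2-\tau}\|\Delta\|_\cS,\qquad\nu_m^2=\sum_{j\le m}j^{-2\tau}\theta_j^{-1},
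\end{equation}
with $L$ as in Condition~\ref{c.link}.

In case (ii), $\nu_m^2\lesssim m^{2a+1}$. Take $m\asymp n^{1/(2a+4\tau-1)}$, so that $\rho_n\asymp m^{-2a-2\tau}$. Then $\delta^2/\rho_n=O_P(m^{1-2\tau})=o_P(1)$ and $\rho_n\nu_m^2\lesssim m^{1-2\tau}$. Lemma~\ref{lem} gives the squared error $O_P(m^{1-2\tau})$, as claimed.

In case (iii), take $m=\lfloor(\log n)/(4\kappa)\rfloor$, so that $\nu_m^2\lesssim n^{1/4}$. For $L=\lceil\log^2n\rceil$ we have $\|\cA_\infty\Delta\|\lesssim\|\cA_L\Delta\|+\omega^L\|\Delta\|_\cS$. By (\ref{split}), Lemma~\ref{lem} applies with $\nu\lesssim n^{1/8}$ and $b\lesssim m^{1/2-\tau}+n^{1/8}\omega^L\lesssim m^{1/2-\tau}$. By (\ref{delta}), the squared error is $O_P(n^{-1/2}\log^4n+n^{-1/4}+m^{1-2\tau})$. In both cases the constants depend only on those in the conditions.

\subsubsection{Proof of Theorem~\ref{thm.rate}(iv)}

We separate the components by the symmetric part of $R_1$, as in Tong et al.\ (1991), and tie their scales together by its skew part. Fix $\Delta$ and put $r=\|\cA_1\Delta\|$, $s_j=D^*y_j$ and $S_{ij}=\la s_j,u_i\ra$. Writing $g_k$ for $g_k(\Delta)$, we obtain from (\ref{gk}) that
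\begin{align*}
\la g_0y_j,y_i\ra&=S_{ji}-S_{ij},\\
\la(g_1-g_1^*)y_j,y_i\ra&=\mu_jS_{ji}-\mu_iS_{ij},\\
\la(g_1+g_1^*)y_j,y_i\ra&=\la Ju_j,s_i\ra+\la s_j,Ju_i\ra .
\end{align*}
For $1\le i,j\le N$, each left side is $O(N^{2p}r)$. The first two identities give $|S_{ij}|\lesssim N^{3p}r$ for $i\ne j$, and hence
\begin{equation}
\label{sj}
\|s_j-S_{jj}u_j-Q_Ns_j\|\lesssim N^{3p+1}r,\qquad j\le N .
\end{equation}

Let $m\le N$ and $\eta=N^{3p+1}r+m^pN^{-1/p}\|\Delta\|_\cS$. For $j\le m$ we have $\|s_j\|\lesssim m^p\|\Delta\|_\cS$. The third identity, (\ref{sj}) and Condition~\ref{c.gap}(iii) then give
$$|\la Ju_j,u_i\ra|\,|S_{ii}-S_{jj}|\lesssim\eta,\qquad i,j\le m .$$
Following the links in Condition~\ref{c.gap}(ii) from $j$ down to $1$ yields $|S_{jj}-S_{11}|\lesssim m^{p+1}\eta$. Also $Du_j=g_0y_j+As_j$, which is within $O(\eta)$ of $S_{jj}Au_j$ by (\ref{sj}) and Condition~\ref{c.gap}(iii). We use these bounds on $u_1,\dots,u_m$. On the remaining $u_j$ we use $|S_{11}|\lesssim\|\Delta\|_\cS$ and Condition~\ref{c.gap}(iii). This gives
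$$\|D-S_{11}A\|_\cS\lesssim m^{p+2}\eta+m^{-1/p}\|\Delta\|_\cS .$$
The first entry of $\cA_1\Delta$ is $S_{11}v+\la(D-S_{11}A)A^*y_0,y_0\ra$, so $|S_{11}|$ obeys the same bound. Taking $N=\lceil m^{p(2p+3)}\rceil$, we find $p_1$, depending only on $p$, such that
$$\|D\|_\cS\lesssim m^{p_1}r+m^{-1/p}\|\Delta\|_\cS\quad\text{for all }m .$$

Splitting as in (\ref{split}) at an index $l$ gives $|\la\bar\gamma,\Delta\ra_\cS|\lesssim l^{p/2}\|D\|_\cS+l^{1/2-\tau}\|\Delta\|_\cS$. With $m=\lceil l^{p^2}\rceil$, Lemma~\ref{lem} applies with $\nu\lesssim l^{p_2}$ and $b\lesssim l^{-p/2}+l^{1/2-\tau}$, where $p_2=p/2+p^2p_1$. The choice $l\asymp n^{1/(8p_2)}$ gives the squared error $O_P(n^{-1/4}+b^2)$, which proves the claim.

\subsection{Proof of Theorem~\ref{thm.lower}}
\label{pf.lower}

We first find a direction that is almost invisible in the cross-covariances. Let $\sigma_j(\cdot)$ denote singular values. By the best low-rank approximation property,
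$$j\sigma_{2j}^2(\gamma_0)\le\sum_{i>j}\sigma_i^2(\gamma_0)\le\sum_{i>j}\|\gamma_0\psi_i\|^2\lesssim j^{1-2\tau}.$$
Since $B_k=C_0^{1/2}R_kC_0^{1/2}\gamma_0^*$, the product inequality for singular values gives
\begin{equation}
\label{sv}
\sigma_{3j-2}(B_k)\le\|R_k\|_\op\lambda_j\sigma_j(\gamma_0)\lesssim\|R_k\|_\op\lambda_jj^{-\tau}.
\end{equation}
(This also justifies the restriction $a>1$ in Condition~\ref{c.link}(i). That condition, applied to rank-one $\Delta$, bounds $\theta_j$ by the $j$th eigenvalue of $5\sum_{|k|\le L}B_kB_k^*$. By (\ref{sv}) and $\lambda_j=o(1/j)$, this eigenvalue is $o(j^{-2-2\tau})$.)

Given a set $F$ of at most $m/2$ vectors, consider the polytope
$$\Big\{h=m^{-\tau}\sum_{m<j\le2m}t_j\psi_j:\ |t_j|\le1,\ h\perp F\Big\}.$$
At an extreme point, at least $m/2$ of the $t_j$ equal $\pm1$. Take such a point $h$, so that $\|h\|^2\asymp m^{1-2\tau}$. Put $z_k=B_k^*h$ and $\zeta=\sum_{k\in\mathbb Z}\|z_k\|$. We choose $m$ and $F$ so that
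\begin{equation}
\label{h}
\zeta\le n^{-1/2},\qquad\|h\|^2\asymp r_n .
\end{equation}
If $\gamma_0$ has finite rank $q$, let $F$ consist of bases of the ranges of $B_k$, $|k|\le N$, and let $m=2q(2N+1)$. Then $\zeta\lesssim\omega^N$, and (\ref{h}) holds with $N$ a large multiple of $\log n$. Otherwise, let $F$ contain the leading $m_k=\lfloor m/\{8(1+k^2)\}\rfloor$ left singular vectors of each $B_k$. This is allowed because $\sum_k(1+k^2)^{-1}<4$. By (\ref{sv}),
$$\zeta\le\|h\|\sum_k\sigma_{m_k+1}(B_k)\lesssim\|h\|\,m^{-a-\tau}\sum_k\omega^{|k|}(1+k^2)^{a+\tau}\lesssim m^{1/2-a-2\tau},$$
and (\ref{h}) holds with $m$ a large multiple of $n^{1/(2a+4\tau-1)}$.

We next construct the models. Fix $j_0$ with $\gamma_0\psi_{j_0}\ne0$ and put $w=\psi_{j_0}$. For large $n$ we have $h\perp w$, so $T=I+w\otimes h$ has inverse $I-w\otimes h$. Define the trace-one operator
$$\Sigma=\zeta^{-1}\sum_{k:z_k\ne0}z_k\otimes z_k/\|z_k\|,$$
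or take any trace-one covariance if $\zeta=0$. Let $\{\widetilde X_t\}$ be a copy of $\{X_t\}$, let $\xi_t$ be i.i.d.\ $N(0,1)$, and let $\varepsilon_t$ be i.i.d.\ $N(0,\Sigma)$, with all four sequences independent. In both models set $Y_t=\gamma_0X_t+\varepsilon_t=\gamma_1T^{-1}X_t+\varepsilon_t$, and let
$$P_0:\ W_t=X_t+(T^{-1}\widetilde X_t+\xi_tw),\qquad P_1:\ W_t=T^{-1}X_t+(\widetilde X_t+\xi_tw).$$
The bracketed terms are the contaminations. Assertion~(i) is immediate. The law of $\{W_t\}$ is the same in both models, and so is that of $\{Y_t\}$. Only the cross-covariances differ: they are $B_k$ under $P_0$ and $T^{-1}B_k=B_k-w\otimes z_k$ under $P_1$.

For (ii), both signal spaces equal $\cH_0$, the second moments are bounded, and $\|(\gamma_1-\gamma_0)\psi_j\|\le2^\tau\|\gamma_0w\|j^{-\tau}$. By Isserlis' formula,
$$E\la W_0\otimes Y_k-B_k,\ W_l\otimes Y_{l+k}-B_k\ra_\cS=\mathrm{tr}(C_l^W)\,\mathrm{tr}(C_l^Y)+\la B_{k+l},B_{k-l}\ra_\cS$$
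under $P_0$, and likewise under $P_1$. The right side is absolutely summable in $l$, uniformly in $k$ and $n$, because $C_l$ has trace norm at most $\|R_l\|_\op\mathrm{tr}(C_0)$. This gives Condition~\ref{c.mom}. If $\cA_L'$ is the moment operator of $P_1$ and $P_0$ satisfies Condition~\ref{c.link}, then
$$\|\cA_L'\Delta-\cA_L\Delta\|\le\sqrt5\,\zeta\|\Delta w\|\le\sqrt5\,\zeta\,\theta_{j_0}^{-1/2}\|\cA_L\Delta\|\le\|\cA_L\Delta\|/2$$
for large $n$. Geometric decay of the cross-covariances is also preserved, so (ii) follows.

For (iii), note that $z_k\otimes z_k\le\zeta\|z_k\|\Sigma$. Hence $z_k=\Sigma^{1/2}\widetilde z_k$ with $\|\widetilde z_k\|^2\le\zeta\|z_k\|$. Let $\Omega_i$ be the covariance operator of $(W_1,\dots,W_n,Y_1,\dots,Y_n)$ under $P_i$. Let $U:\mathbb R^n\oplus\cG^n\to\cH^n\oplus\cG^n$ be block diagonal with blocks $t\mapsto tw$ and $\Sigma^{1/2}$. The terms $\xi_tw$ and $\varepsilon_t$ ensure that $\Omega_i\ge UU^*$. Moreover $\Omega_0-\Omega_1=UHU^*$, where the nonzero blocks of $H$ are $\la\widetilde z_{s-t},\cdot\ra$, $1\le s,t\le n$, and their adjoints. By (\ref{h}),
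$$\|H\|_\cS^2\le2n\sum_k\|\widetilde z_k\|^2\le2n\zeta^2\le2 .$$

Apply a finite dimensional orthogonal projection $\Pi$ to the sample and add independent $N(0,\eta I)$ noise on its range. Call the resulting covariance matrices $\Omega_i'$. The operators $\Omega_i'^{-1/2}\Pi U$ are contractions, so the sum of the two Kullback--Leibler divergences between the resulting laws is
$$\tfrac12\big\|\Omega_0'^{-1/2}(\Omega_0'-\Omega_1')\Omega_1'^{-1/2}\big\|_\cS^2\le\tfrac12\|H\|_\cS^2\le1 .$$
By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. This distance is lower semicontinuous under weak convergence. Letting $\eta\to0$ and then $\Pi\to I$ gives the same bound for the laws of the full sample.

The two events $\{\|\widetilde\gamma-\gamma_i\|_\cS<\|\gamma_1-\gamma_0\|_\cS/2\}$ are disjoint. For some $i$, the $i$th event therefore fails with $P_i$-probability at least $(1-2^{-1/2})/2>1/7$. Since $\|\gamma_1-\gamma_0\|_\cS^2=\|\gamma_0w\|^2\|h\|^2\asymp r_n$, the proof is complete.

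\subsection{Lemma~\ref{lem} and its proof}
\label{pf.lemma}

The lemma adapts the method of approximate source conditions (Hofmann, 2006) to an estimated operator.

\begin{lemma}
\label{lem}
Suppose that $|\la\bar\gamma,\Delta\ra_\cS|\le\nu\|\cA_L\Delta\|+b\|\Delta\|_\cS$ for all $\Delta\in\cS$. If $\delta^2\le\rho_n$, then
$$\|\widehat\gamma-\bar\gamma\|_\cS^2\le6\|\bar\gamma\|_\cS^2\,\delta^2/\rho_n+6\rho_n\nu^2+4b^2 .$$
\end{lemma}

\noindent{\bf Proof.} Put $\Delta=\widehat\gamma-\bar\gamma$, $g=\|\bar\gamma\|_\cS$ and $r=\|\widehat\cA_L\widehat\gamma-\iota\|$. Comparing the criterion in (\ref{est}) at $\widehat\gamma$ and $\bar\gamma$ gives $r^2+\rho_n\|\widehat\gamma\|_\cS^2\le(\delta^2+\rho_n)g^2$. Hence $\|\widehat\gamma\|_\cS\le2g$ and $\|\cA_L\Delta\|\le r+2\delta g$. Expanding $\|\bar\gamma+\Delta\|_\cS^2$ in the same inequality yields
\begin{align*}
r^2+\rho_n\|\Delta\|_\cS^2&\le\delta^2g^2+2\rho_n\nu(r+2\delta g)+2\rho_nb\|\Delta\|_\cS\\
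&\le r^2+3\delta^2g^2+3\rho_n^2\nu^2+2\rho_nb^2+\rho_n\|\Delta\|_\cS^2/2 .
\end{align*}
Rearranging proves the lemma.

\section*{References}
\begin{description}
\item Ag\"uero, J. C. and Goodwin, G. C. (2008). Identifiability of errors in variables dynamic systems. {\it Automatica}, {\bf 44}, 371--382.
\item Anderson, B. D. O. (1985). Identification of scalar errors-in-variables models with dynamics. {\it Automatica}, {\bf 21}, 709--716.
\item Anderson, B. D. O. and Deistler, M. (1984). Identifiability in dynamic errors-in-variables models. {\it Journal of Time Series Analysis}, {\bf 5}, 1--13.
\item Baker, C. R. (1973). Joint measures and cross-covariance operators. {\it Transactions of the American Mathematical Society}, {\bf 186}, 273--289.
\item Bathia, N., Yao, Q. and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. {\it The Annals of Statistics}, {\bf 38}, 3352--3386.
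\item Chakraborty, A. and Panaretos, V. M. (2017). Regression with genuinely functional errors-in-covariates. arXiv:1712.04290.
\item Chang, J., Chen, C., Qiao, X. and Yao, Q. (2020). An autocovariance-based learning framework for high-dimensional functional time series. arXiv:2008.12885.
\item Chen, C., Guo, S. and Qiao, X. (2022). Functional linear regression: dependence and error contamination. {\it Journal of Business \& Economic Statistics}, {\bf 40}, 444--457. arXiv:1806.05471.
\item Frisch, R. (1934). {\it Statistical Confluence Analysis by Means of Complete Regression Systems}. University Institute of Economics, Oslo.
\item Green, M. and Anderson, B. D. O. (1986). Identification of multivariable errors in variable models with dynamics. {\it IEEE Transactions on Automatic Control}, {\bf 31}, 467--471.
\item Grether, D. M. and Maddala, G. S. (1973). Errors in variables and serially correlated disturbances in distributed lag models. {\it Econometrica}, {\bf 41}, 255--262.
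\item Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. {\it The Annals of Statistics}, {\bf 35}, 70--91.
\item Hofmann, B. (2006). Approximate source conditions in Tikhonov--Phillips regularization and consequences for inverse problems with multiplication operators. {\it Mathematical Methods in the Applied Sciences}, {\bf 29}, 351--371.
\item Johannes, J. (2016). Functional linear instrumental regression under second order stationarity. arXiv:1603.01649.
\item Lahat, D. and Jutten, C. (2019). Joint independent subspace analysis: uniqueness and identifiability. {\it IEEE Transactions on Signal Processing}, {\bf 67}, 684--699.
\item Nam, K. and Seo, W.-K. (2025). Functional regression with nonstationarity and error contamination: application to the economic impact of climate change. arXiv:2509.08591.
\item Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.
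\item Seong, D. and Seo, W.-K. (2025). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. {\it Econometric Theory}. arXiv:2110.12722.
\item Tong, L., Liu, R.-W., Soon, V. C. and Huang, Y.-F. (1991). Indeterminacy and identifiability of blind identification. {\it IEEE Transactions on Circuits and Systems}, {\bf 38}, 499--509.
\end{description}
\end{document}
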